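\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathrm P}
\newcommand{\Q}{\mathrm Q}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
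\newcommand{\cW}{\mathcal W}
\newcommand{\sT}{\mathsf T}
\allowdisplaybreaks

\begin{document}

\title{On percolation and the efficiency of nearest neighbor tests\\ of conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual tests of (conditional) independence built on the $k$-nearest neighbor graph have trivial power against root-$n$ alternatives when $k$ is fixed, and the accepted remedy is to let $k$ grow. We ask whether this loss is due to the statistics or to the graph, and we compute the Fisher information that the graph retains. For unconditional independence, and for conditional alternatives such as Gaussian partial correlation, the retained fraction is exactly the percolation probability of the Poisson $k$-nearest neighbor graph. In general there is one explicit additional term. This fraction bounds the Pitman efficiency of every test based on the graph, and it is attained once a vanishing proportion of the covariates is revealed. In dimension at least two, and for all $k$ above an absolute constant, it is positive and is attained from the graph alone in the limit of small significance levels. In all sufficiently high dimensions two neighbors are enough, whereas with one neighbor every test is powerless against these alternatives. We also give explicit tests on graphs of bounded degree that reach the parametric and the H\"older detection boundaries.
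\end{abstract}

{\bf Keywords:} conditional independence, graph-based test, nearest neighbor graphs, Pitman efficiency, continuum percolation, local asymptotic normality.

\section{Introduction}

Nearest neighbor graphs give some of the simplest nonparametric procedures for multivariate data. Consider $n$ independent copies of a triple $(X,Y,Z)$, with $X\in\R^p$, $Y\in\R$ and $Z\in\R^q$, and the hypothesis
\begin{equation}\label{eq:H0}
H_0:\ Y \text{ is independent of } Z \text{ given } X.
\end{equation}
The case $p=0$ is unconditional independence, which for binary $Y$ is the two-sample problem with random labels. The coefficient of Azadkia and Chatterjee (2021), its kernel versions (Deb et al., 2020; Huang et al., 2022), and the two-sample statistics of Schilling (1986) and Henze (1988) have one feature in common. They use $Z$ only through the $k$-nearest neighbor ($k$-NN) graph of the points $(X_i,Z_i)$.

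These statistics lose much power. Bhattacharya (2019) proved that edge-count two-sample tests have zero Pitman efficiency for every fixed $k$. Shi, Drton and Han (2024) proved the same for the Azadkia--Chatterjee coefficient when $X$ and $Y$ are independent, even with calibration by conditional randomization. They also showed that it misses the H\"older detection boundary derived from Neykov et al.\ (2021). For parallel results on the coefficient of Chatterjee (2021), see Cao and Bickel (2020), Shi et al.\ (2022), and Auddy et al.\ (2024). Both Bhattacharya (2019) and Shi et al.\ (2024) point to a growing number of neighbors as the remedy, and this route was taken by Lin and Han (2023) and Kanekar (2025). Further detection thresholds are in Bhattacharya (2020), Azadkia and Dette (2026), and Gao, Gan and Ghosal (2026). The general limit theory of the Azadkia--Chatterjee coefficient is due to Gao, Han and Li (2026).

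Each of these results concerns a statistic of a prescribed form. They leave open whether the graph itself has discarded the information, or whether a different statistic could recover it. We answer this question by finding the power envelope of \emph{all} tests that see $Z$ only through the graph. Let $d=p+q$, and let $\theta_{d,k}$ be the probability that a typical point of a Poisson process in $\R^d$ belongs to an infinite component of its $k$-NN graph. Our findings are as follows.
\begin{enumerate}[label=(\alph*)]
\item Against a quadratic mean differentiable alternative with Fisher information $I$, the graph retains the information
\[
I_k=\theta_{d,k}\,I+J_k
\]
(Theorem~\ref{thm:main}). The term $J_k$ is explicit. It vanishes for every unconditional problem, and whenever the score is uncorrelated with all functions of $X$, $Y$ and the value of the covariate density. The resulting power bound holds for every $d$, every $k$ and every covariate density, with $X$ and $Y$ arbitrarily dependent. It is attained if $o(n)$ of the $Z_i$ are revealed.
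\item For $d\ge2$ there is a finite $k_d$ such that, for $k\ge k_d$ and almost everywhere continuous densities, the efficiency $I_k/I$ is positive and is attained with no $Z_i$ revealed, in the limit of small levels (Theorem~\ref{thm:eff}). Moreover $k_d=2$ for all large $d$ (Theorem~\ref{thm:growth}). Since $\theta_{d,1}=0$, in high dimensions the transition from zero to positive efficiency occurs between one neighbor and two whenever $J_1=0$.
\item For $k\ge k_d$, a single test without tuning parameters detects every such alternative at rate $n^{-1/2}$ (Theorem~\ref{thm:omni}). The same statistic at a suitable scale reaches the H\"older boundary that the Azadkia--Chatterjee test misses (Theorem~\ref{thm:holder}).
\end{enumerate}
Thus the number of neighbors need not grow. Once the graph percolates strongly enough, the inefficiency of the known tests comes from their looking at one edge at a time.

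The formula in (a) has a simple explanation. A finite component can be slid in the $Z$-direction to many distant places without changing the graph, so its location is almost entirely lost. A vertex of an infinite component is linked to arbitrarily many points at essentially the same location, and their responses can be pooled. To turn this into a likelihood expansion we use two conditionally independent copies of the unobserved covariates, a device that goes back to Hoeffding (1952). Revealing a few variables to remove global symmetries is an idea of the kind used by Montanari (2008). Percolation has been used to bound information in a different problem, spin synchronization, by Abbe and Boix-Adser\`a (2020).

Parts (b) and (c) rest on a geometric result. H\"aggstr\"om and Meester (1996) proved that the $2$-NN graph percolates in high dimensions. Root-$n$ power needs more than this: we show that graph balls of radius $r$ contain of order $r^d$ vertices, also when the intensity is not constant. The proof combines the branching approximation used in that paper and in Penrose (1996) with a steered exploration in the spirit of Grimmett and Marstrand (1990). That graph distances in an unweighted $k$-NN graph carry geometric information is known when $k\to\infty$; see Alamgir and von Luxburg (2012) and Hashimoto et al.\ (2015).

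Section~\ref{sec:tests} defines the class of tests and our statistic, and Section~\ref{sec:geom} states the results on nearest neighbor graphs. Sections~\ref{sec:par} and~\ref{sec:nonpar} treat parametric and nonparametric alternatives. Section~\ref{sec:concl} lists what remains open. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and everything else in the appendix.

\smallskip\noindent{\bf Notation.}
We write $B(w,r)$ for a Euclidean ball, $\omega_d$ for the volume of the unit ball in $\R^d$, and $|A|$ for the cardinality of $A$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

\section{Nearest neighbor graphs and tests}\label{sec:tests}

Throughout, $p\ge0$, $q\ge1$, $d=p+q$ and $k\ge1$ are fixed, and $W=(X,Z)$ has a Lebesgue density $f$. Points of $\R^d$ are written $w=(x,z)$.

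\subsection{Graph-based tests}

The graph $\cG_n$ records, for each $i\le n$, the ordered list of the indices of the $k$ nearest neighbors of $W_i$. Paths, components and graph distances ignore the direction of edges. Let $C_i$ be the component of $i$, and let $\cB(i,r)$ be the set of vertices within graph distance $r$ of $i$. A set of vertices \emph{lies in} a region of $\R^d$ if the corresponding points do. For $0\le m\le n$ put
\[
\cH_{n,m}=\sigma(\cG_n,X_1,\dots,X_n,Z_1,\dots,Z_m),\qquad
\cO_{n,m}=\cH_{n,m}\vee\sigma(Y_1,\dots,Y_n).
\]
We call the indices $1,\dots,m$ \emph{landmarks}.

\begin{definition}
A \emph{graph-based test} is an $\cO_{n,0}$-measurable rejection probability.
\end{definition}

Such a test may use all the $(X_i,Y_i)$ in any way. In particular it may use the ranks of the $Y_i$ and the nearest neighbor graph of the $X_i$, which are the other ingredients of the Azadkia--Chatterjee coefficient.

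\subsection{Conditional randomization tests}

Let $\Q$ be a known Markov kernel, and let $\cP_\Q$ be the set of laws under which $Y$ given $X=x$ has distribution $\Q(\cdot\mid x)$. The conditional randomization test (CRT) of Cand\`es et al.\ (2018) redraws each $Y_i$ independently from $\Q(\cdot\mid X_i)$ and keeps everything else fixed. It rejects if the observed statistic exceeds the $(1-\alpha)$-quantile of the redrawn one. We work with the exact quantile. A CRT is \emph{valid}, meaning that it has level $\alpha$ for every $n$ and every law in $\cP_\Q$ that satisfies \eqref{eq:H0}. It is graph-based if its statistic is $\cO_{n,0}$-measurable.

\subsection{CRT using graph cells}\label{sec:cells}

Fix $N\ge2$. For each vertex $v$ with $|C_v|\ge N$, let $r_v$ be the least $r$ with $|\cB(v,r)|\ge N$, and let $A_v$ consist of the $N$ smallest indices in $\cB(v,r_v)$. Go through these vertices in order of increasing $r_v$, and keep $A_v$ if it is disjoint from the sets already kept. The kept sets are the \emph{cells} of size $N$.

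After a fixed increasing transformation, suppose that $Y\in[0,1]$. Split $[0,1]$ into equal intervals $B_1,\dots,B_J$ and define
\begin{equation}\label{eq:T}
e_i=\big(\ind\{Y_i\in B_l\}-\Q(B_l\mid X_i)\big)_{l\le J},\qquad
T_{N,J}=\sum_{\text{cells }A}\ \sum_{i,j\in A,\ i\ne j}e_i^\top e_j .
\end{equation}
Let $\sT^{N,J}_\alpha$ be the level-$\alpha$ CRT based on $T_{N,J}$. Let $\sT^{\rm cell}_\alpha$ reject if $\sT^{N,J}_{\alpha/J}$ rejects for some $J\in\{2,4,8,\dots\}$ with $N=\lfloor n/J\rfloor\ge2$. Both tests are graph-based and valid.

\section{Asymptotic geometry of nearest neighbor graphs}\label{sec:geom}

Add the origin to a unit-rate Poisson process on $\R^d$. Let $\cC$ be the component of the origin in the $k$-NN graph, and set
\[
\theta_{d,k}=\P(|\cC|=\infty).
\]

\begin{lemma}[H\"aggstr\"om and Meester, 1996]\label{lem:HM}
For every $d$ we have $\theta_{d,1}=0$. For all $d$ and $k$, the Poisson $k$-NN graph almost surely has at most one infinite component.
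\end{lemma}

Also $\theta_{1,k}=0$ for all $k$, since on the line no edge crosses a gap that is longer than the $k$ adjacent spacings together on each side. In the plane, Balister and Bollob\'as (2013) proved $\theta_{2,11}>0$ and gave strong numerical evidence that percolation begins at $k=3$.

The next lemma is a standard form of local convergence; compare Penrose and Yukich (2003).

\begin{lemma}[Local limit]\label{lem:local}
Let $w\neq w'$ be Lebesgue points of $f$ at which $f>0$. Fix $R$ and finite sets $U,U'\subset\R^d$. Add the points $w+n^{-1/d}U$ to a sample of size $n-O(1)$. In the coordinates $n^{1/d}(\cdot-w)$, record the points and edges within graph distance $R$ of the points in $B(0,R)$. Do the same with $w'$ and $U'$ for the same sample. Whether the two additions are made separately or together, the records converge jointly in total variation to the corresponding records of independent Poisson processes of intensities $f(w)$ and $f(w')$, with $U$ and $U'$ added.
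\end{lemma}

Lemma~\ref{lem:local} says nothing about macroscopic scales. For those we need the following property. Call a point process \emph{regular} if it is a Poisson process on $\R^d$ whose intensity function takes values in $[1,1.01]$, with or without the origin added.

\begin{definition}\label{def:growth}
The pair $(d,k)$ has \emph{full growth} if for each $\epsilon>0$ there are $c,L,r_0>0$ with the following property. For every regular process and every integer $r\ge r_0$, with probability at least $1-\epsilon$ some point $v\in B(0,L)$ satisfies $|\cB(v,r)|\ge cr^d$. Let $k_d$ be the least $k$ for which $(d,k)$ has full growth.
\end{definition}

Full growth holds for all $k\ge k_d$, because edges are added as $k$ increases. Letting $r\to\infty$ shows that it implies $\theta_{d,k}>0$. In particular $k_d\ge2$, and $k_1=\infty$.

\begin{theorem}[Volume growth]\label{thm:growth}
We have $k_d<\infty$ for every $d\ge2$. There is a $d_0$ such that $k_d=2$ for all $d\ge d_0$. Consequently $\sup_{d\ge2}k_d<\infty$.
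\end{theorem}

We use full growth through two consequences for finite samples.

\begin{proposition}\label{prop:macro}
Let $k\ge k_d$.
\begin{enumerate}[label=(\roman*)]
\item For each $\epsilon>0$ there is a constant $C=C(d,k,\epsilon)$ with the following property. Suppose that $2\le N\le n/C$, $h\ge C\{N/(nf_0)\}^{1/d}$, and $0<f_0\le f\le1.01f_0$ on $B(w,3h)$. Then with probability at least $1-\epsilon$ some cell of size $N$ lies in $B(w,h)$.
\item If $f$ is continuous almost everywhere, then for each $\eta>0$,
\[
\lim_{c\downarrow0}\liminf_{n\to\infty}\P\big(\text{for some $r$, $\cB(1,r)$ lies in $B(W_1,\eta)$ and $|\cB(1,r)|\ge cn$}\big)\ge\theta_{d,k}.
\]
\end{enumerate}
\end{proposition}

\section{Power analysis: Parametric case}\label{sec:par}

Let $\{\P_\Delta\}$ be a family of laws of $(W,Y)$, indexed by a real parameter near zero.

\begin{assumption}\label{asp}\mbox{}
\begin{enumerate}[label=(\roman*)]
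\item $\P_0(\mathrm dw,\mathrm dy)=f(w)\dd w\,\Q(\mathrm dy\mid x)$;
\item the family is quadratic mean differentiable at $0$, with score $\ell(w,y)$ and $I=\E_0\ell^2>0$;
\item $\E_0(\ell\mid X,Z)=\E_0(\ell\mid X,Y)=0$.
\end{enumerate}
\end{assumption}

Condition (iii) says that the laws of $(X,Z)$ and of $(X,Y)$ do not move to first order. The assumption is weaker than Assumption~4.1 of Shi et al.\ (2024), which also requires higher moments and independence of $X$ and $Y$. For $t>0$, we write $\E_{n,t}$ for expectation under $\P_{t/\sqrt n}^{\otimes n}$. A test with access to the full data has limiting power at most $\Phi(t\sqrt I-z_\alpha)$, and the CRT based on $S_n=n^{-1/2}\sum_i\ell(W_i,Y_i)$ attains this.

To define the information in the graph, draw $(W,Y)\sim\P_0$ independently of $\cC$. If $|\cC|=\nu<\infty$, list the points of $f(W)^{-1/d}\cC$ as $u_1=0,u_2,\dots,u_\nu$, with $u_2,\dots,u_\nu$ in random order. Let $H$ be their $k$-NN graph on $\{1,\dots,\nu\}$, and write $u_v=(a_v,b_v)\in\R^p\times\R^q$. The \emph{shadow} of the component is $\cS=(H,a_2,\dots,a_\nu)$. It is what remains of the component when its $Z$-coordinates are erased. Put $\cS=\infty$ if $|\cC|=\infty$, and define
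\begin{equation}\label{eq:Ik}
I_k=\theta_{d,k}I+J_k,\qquad
J_k=\E\big[\{\E(\ell\mid X,Y,\cS)\}^2\,\ind\{|\cC|<\infty\}\big].
\end{equation}
The shadow depends on $(W,Y)$ only through $f(W)$, and does not depend on it at all if $p=0$. Hence $J_k=0$, and so $I_k=\theta_{d,k}I$, whenever
\begin{equation}\label{eq:orth}
p=0\qquad\text{or}\qquad\E_0\{\ell\mid X,Y,f(W)\}=0.
\end{equation}

\begin{example}[Partial correlation]
Let $W$ be a nonsingular Gaussian vector, let $V=b^\top\{Z-\E(Z\mid X)\}$ have unit variance, and let $\varepsilon$ be an independent standard normal variable. For any measurable $\mu$, put $Y=\mu(X)+\Delta V+(1-\Delta^2)^{1/2}\varepsilon$. Then $\ell=V\{Y-\mu(X)\}$. Reflecting $Z$ about $\E(Z\mid X)$ preserves $\P_0$ and $f$ and changes the sign of $\ell$. So \eqref{eq:orth} holds.
\end{example}

\begin{example}[Conditionally uniform covariates]
If $Z$ given $X$ is uniform on a set that may depend on $X$, then $f(W)$ is a function of $X$. So \eqref{eq:orth} holds for every score.
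\end{example}

\begin{theorem}[Information in the $k$-NN graph]\label{thm:main}
Suppose that Assumption~\ref{asp} holds, and let $t>0$ and $\alpha\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Let $m_n=o(n)$, possibly $m_n=0$. Any $\cO_{n,m_n}$-measurable tests $\sT_n$ with $\limsup_n\E_0\sT_n\le\alpha$ satisfy
\begin{equation}\label{eq:env}
\limsup_{n\to\infty}\E_{n,t}\sT_n\le\Phi\big(t\sqrt{I_k}-z_\alpha\big).
\end{equation}
\item There is a sequence $m_n^*=o(n)$, depending only on $f$ and $k$, such that the following holds whenever $m_n^*\le m_n=o(n)$. With $\widehat S_n=\E_0(S_n\mid\cO_{n,m_n})$, the log likelihood ratio of $\P_{t/\sqrt n}^{\otimes n}$ to $\P_0^{\otimes n}$ on $\cO_{n,m_n}$ equals
\begin{equation}\label{eq:LAN}
t\widehat S_n-t^2I_k/2+o_{\P_0}(1),
\end{equation}
and $\widehat S_n\to N(0,I_k)$ in distribution under $\P_0$. If $I_k>0$, the power of the CRT based on $\widehat S_n$ converges to the bound in \eqref{eq:env}.
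\item If $\theta_{d,k}=0$, one can take $m_n^*=0$. If $k\ge k_d$ and $f$ is continuous almost everywhere, one can take any $m_n^*\to\infty$, however slowly it grows.
\end{enumerate}
\end{theorem}

On their own, $o(n)$ observations carry no information at this scale. The landmarks serve to orient the graph, which does not change if, say, every $Z_i$ is replaced by $-Z_i$. The next theorem shows that the cost of doing without them is negligible at small levels.

For $\alpha<\beta<1$, let $t_k(\alpha,\beta)$ be the infimum of those $t>0$ for which some valid level-$\alpha$ graph-based tests satisfy $\liminf_n\E_{n,t}\sT_n\ge\beta$, with $\inf\emptyset=\infty$. As with any power envelope, the tests may be designed for $\P_0$ and $\ell$. The best Pitman efficiency of graph-based tests, relative to the best test on the full data, is
\[
e_k(\alpha,\beta)=\frac{\{z_\alpha+\Phi^{-1}(\beta)\}^2}{I\,t_k(\alpha,\beta)^2}.
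\]

\begin{theorem}[Efficiency without landmarks]\label{thm:eff}
Under Assumption~\ref{asp}, $e_k(\alpha,\beta)\le I_k/I$, with equality if $\theta_{d,k}=0$. If $k\ge k_d$ and $f$ is continuous almost everywhere, then $e_k(\alpha,\beta)\to I_k/I$ as $\alpha\to0$, for every $\beta\in(0,1)$.
\end{theorem}

Together with Lemma~\ref{lem:HM} and Theorem~\ref{thm:growth}, these two theorems give the following.

\begin{corollary}
Suppose that Assumption~\ref{asp} and \eqref{eq:orth} hold. For $k=1$ and any $d$, every level-$\alpha$ graph-based test has limiting power at most $\alpha$ for every $t$. If $d\ge d_0$ and $f$ is continuous almost everywhere, then
\[
\lim_{\alpha\to0}e_k(\alpha,\beta)=\theta_{d,k}\qquad\text{for every }k\ge1,
\]
and this limit is positive if and only if $k\ge2$.
\end{corollary}

\begin{remark}
Condition \eqref{eq:orth} cannot be dropped. If $p\ge1$, the distances between the $X$-values of neighbors are observed, and they are informative about $f(W)$. For instance, let $\ell=b(X,Y)[\psi(f(W))-\E\{\psi(f(W))\mid X\}]$ be nonzero, with $\E(b\mid X)=0$ and $\psi$ bounded and strictly increasing. On $\{|\cC|<\infty\}$, the conditional mean of $\exp(-\|a_2\|)$ given $W$ is strictly increasing in $f(W)$. So $\ell$ is positively correlated with $b(X,Y)\exp(-\|a_2\|)$ on this event, and $J_1>0$.
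\end{remark}

Rate optimality requires no knowledge of $f$ or $\ell$.

\begin{theorem}[An omnibus test]\label{thm:omni}
Let $k\ge k_d$. For every family satisfying Assumption~\ref{asp} with $f$ continuous almost everywhere, and every $\alpha\in(0,1)$,
\[
\lim_{t\to\infty}\liminf_{n\to\infty}\E_{n,t}\sT^{\rm cell}_\alpha=1.
\]
\end{theorem}

\section{Power analysis: Nonparametric case}\label{sec:nonpar}

Let $(W,Y)$ take values in $[0,1]^{d+1}$. Fix $s>0$, $L>1$ and a modulus of continuity. Let $\cP_1(\epsilon;L,s)$ be the set of laws in $\cP_\Q$ that satisfy three conditions:
\begin{enumerate}[label=(\roman*)]
\item on $[0,1]^d$, the density $f$ has the given modulus and $L^{-1}\le f\le L$;
\item $Y$ given $W$ has a density $q_{Y|W}\le L$;
\item the function $g(w,y)=q_{Y|W}(y\mid w)-q_{Y|X}(y\mid x)$ has H\"older norm of order $s$ at most $L$, and $\iint|g|f\dd w\dd y\ge\epsilon$.
\end{enumerate}
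The last inequality holds whenever the joint density is at $L^1$-distance at least $\epsilon$ from all conditionally independent ones. If $X$ has a fixed continuous positive density and $s\le1$, the alternatives of Shi et al.\ (2024, Section~5) with kernel $\Q$ therefore belong to this class, after enlarging $L$.

\begin{theorem}\label{thm:holder}
Let $k\ge k_d$ and $s>(d-1)/4$. Let $J$ be a power of two within a factor two of $n^{2/(4s+d+1)}$, and let $N=\lceil nJ^{-d}\rceil$. For all $\alpha,\beta\in(0,1)$ there is a $\Delta_0$ such that, with $\epsilon_n=\Delta_0n^{-2s/(4s+d+1)}$,
\[
\liminf_{n\to\infty}\ \inf_{\P\in\cP_1(\epsilon_n;L,s)}\E_\P\sT^{N,J}_\alpha\ge\beta.
\]
\end{theorem}

\begin{remark}
For $p=q=1$ the rate is $n^{-2s/(4s+3)}$. For $1/4<s\le1$, Theorem~5.1 of Shi et al.\ (2024) shows that no test can improve on this rate and that the Azadkia--Chatterjee test does not reach it. Theorem~\ref{thm:holder} reaches it with a fixed number of neighbors.
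\end{remark}

\section{Conclusion}\label{sec:concl}

Under \eqref{eq:orth}, replacing $Z$ by a $k$-NN graph costs exactly the observations that lie in finite components. With one neighbor these are all the observations. With a bounded number of neighbors, and with two in high dimensions, enough of them remain for both detection boundaries to be reached.

One case is not settled. For $d<d_0$ there may be values $k<k_d$ with $\theta_{d,k}>0$; by Theorem~\ref{thm:growth} there are at most finitely many such pairs $(d,k)$. For them the bound \eqref{eq:env} holds and is attained with landmarks, but we do not know whether the landmarks can be removed. We expect that percolation always implies full growth, which would suggest $k_2=3$. Our proofs give no useful numerical values for $k_d$ or $d_0$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

There are four steps. The first two identify the conditional law of $Z_i$ given the observations, for small and for large components. The third computes the relevant variances, and the fourth expands the likelihood ratio.

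All expectations are under $\P_0$. Let $m_n=o(n)$, and write $\cH=\cH_{n,m_n}$, $\cO=\cO_{n,m_n}$ and $\theta=\theta_{d,k}$. Let $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ refer to $L^2(\Q(\cdot\mid X_i))$. For $g\in L^2(\P_0)$, define the functions of $y$
\[
g_i=g(W_i,\cdot),\qquad\widehat g_i=\E(g_i\mid\cH).
\]
Given the $X$'s, the $Y$'s are independent of the $Z$'s. Hence $\widehat g_i(Y_i)=\E\{g(W_i,Y_i)\mid\cO\}$, and $\widehat S_n=n^{-1/2}\sum_i\widehat\ell_i(Y_i)$. In Steps I and II, $i$ is any index larger than $m_n$, and $g$ is bounded and Lipschitz.

\medskip\noindent{\bf Step I: small components.}
List $C_i$ with $i$ first and the other indices in increasing order. Let $\cS_i$ consist of the graph on this list and the differences $n^{1/d}(X_j-X_i)$ for $j\in C_i\setminus\{i\}$. It is $\cH_{n,0}$-measurable. Let $\bar g(X,Y,\cS)=\E(g\mid X,Y,\cS)$, with the version given in \eqref{eq:gbar} below. We claim that for each fixed $M$,
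\begin{equation}\label{eq:small}
\E\big[\,|\widehat g_i(Y_i)-\bar g(X_i,Y_i,\cS_i)|\,\ind\{|C_i|\le M\}\big]\to0.
\end{equation}
By exchangeability, the probability that $|C_i|\le M$ and $C_i$ contains a landmark is at most $Mm_n/(n-1)$. So fix $\nu\le M$ and a connected graph $H$ on $\{1,\dots,\nu\}$. It suffices to work on the event $E_H$ that $C_i$ contains no landmark and has graph $H$.

Let $\cW$ be a sample of size $n-\nu$ from $f$. For $u=(u_2,\dots,u_\nu)$ and $u_1=0$, add the points $w+n^{-1/d}u_v$ to $\cW$. Let $\chi_n(w,u)$ be the indicator that the added points form a component with graph $H$, and put
\[
\kappa_n(w,u)=\binom{n-m_n-1}{\nu-1}n^{-(\nu-1)}\prod_{v=1}^\nu f(w+n^{-1/d}u_v).
\]
On $E_H$, the position $W_i$ and the rescaled shape $u$ of its component have density $D_n=\kappa_n\E\chi_n$. Translations are continuous in $L^1$, so $\kappa_n\to f(w)^\nu/(\nu-1)!$ locally in measure. By Lemma~\ref{lem:local}, $\E\chi_n$ converges almost everywhere on $\{f(w)>0\}$ to the corresponding Poisson probability $\pi(w,u)$. Thus $D_n\to D:=f(w)^\nu\pi(w,u)/(\nu-1)!$ locally in measure.

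By the Mecke formula, $D$ is the density of $(W,u)$ in the construction of the shadow, on the event that the graph is $H$. Lemma~\ref{lem:local} also gives $\limsup_n\int D_n\le\int D$. By Scheff\'e's lemma,
\begin{equation}\label{eq:L1}
D_n\to D\quad\text{in }L^1.
\end{equation}
Write $u=(a,b)$ for the $X$- and $Z$-coordinates. We take
\begin{equation}\label{eq:gbar}
\bar g(x,y,H,a)=\iint g(w,y)D(w,u)\dd z\dd b\Big/\iint D(w,u)\dd z\dd b,
\end{equation}
and $\bar g=0$ where this is undefined. This version is bounded and invariant under relabeling of $2,\dots,\nu$. The function $\phi=g-\bar g$ satisfies $\iint\phi D\dd z\dd b=0$.

Let $F$ be the sign of $\widehat g_i(Y_i)-\bar g(X_i,Y_i,\cS_i)$. The contribution of $E_H$ to \eqref{eq:small} is $\E(F\phi\ind_{E_H})$. No vertex outside a component has a neighbor inside it. Therefore, on $E_H$, the graph $\cG_n$ is the disjoint union of $H$ and the $k$-NN graph of the remaining sample $\cW$. It follows that, for each choice of the index set $C_i$, the sign $F$ is a function of $(x,a,y,\cW)$ alone and does not depend on $(z,b)$. Summing over index sets gives
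\begin{equation}\label{eq:fibre}
\E(F\phi\ind_{E_H})\le\iiint\E\Big|\iint\phi\,\kappa_n\chi_n\dd z\dd b\Big|\,\Q(\mathrm dy\mid x)\dd x\dd a.
\end{equation}
If $\chi_n$ is replaced by $\E\chi_n$, the right side tends to zero by \eqref{eq:L1}. It remains to treat $\chi_n-\E\chi_n$.

Let $\Lambda=\{\|(w,u)\|\le K,\ 0<\kappa_n\le K\}$. The complement of $\Lambda$ contributes at most $2\|\phi\|_\infty\int_{\Lambda^c}D_n$, which vanishes as $n\to\infty$ and then $K\to\infty$. For fixed $(x,a,y)$, the inner integral over $\Lambda$ has second moment at most
\[
K^2\|\phi\|_\infty^2\int\big|\mathrm{Cov}\{\chi_n(x,z,a,b),\chi_n(x,z',a,b')\}\big|\dd z\dd b\dd z'\dd b',
\]
where the integral is over a bounded set on which $f(x,z)f(x,z')>0$. Since $q\ge1$, the points $(x,z)$ and $(x,z')$ are distinct Lebesgue points for almost all $(x,z,z')$. The covariance then tends to zero by Lemma~\ref{lem:local}. As $(x,a)$ also ranges over a bounded set, dominated convergence proves \eqref{eq:small}.

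\medskip\noindent{\bf Step II: large components.}
Call a sequence $m_n=o(n)$ \emph{adequate} if there is an $\cH$-measurable $\widetilde Z_i$ such that
\begin{equation}\label{eq:adequate}
\lim_{M\to\infty}\limsup_{n\to\infty}\P(|C_i|>M,\ \|\widetilde Z_i-Z_i\|>\eta)=0\quad\text{for all }\eta>0.
\end{equation}
Any $o(n)$ sequence larger than an adequate one is adequate. By Lemma~\ref{lem:local}, $\P(|C_i|>M)\to\P(|\cC|>M)$, which decreases to $\theta$ as $M\to\infty$. In particular $m_n=0$ is adequate if $\theta=0$.

In general, let $\lambda(i)$ be the landmark in $C_i$ closest to $i$ in graph distance, with ties broken by index. Put $\widetilde Z_i=Z_{\lambda(i)}$, and $\widetilde Z_i=0$ if $C_i$ has no landmark. For \eqref{eq:adequate} it suffices that, for all $M$ and $\eta$,
\begin{equation}\label{eq:hit}
\liminf_{n\to\infty}\P\big(|C_i|>M,\ \lambda(i)\text{ exists},\ \|Z_{\lambda(i)}-Z_i\|\le\eta\big)\ge\theta.
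\end{equation}
For fixed $R$, consider the event that $|C_i|>R$ and $\cB(i,R)$ lies in $B(W_i,1/R)$. Its probability tends to $\P(|\cC|>R)\ge\theta$. So for some $R_n\to\infty$, its probability at $R=R_n$ has lower limit at least $\theta$. On this event $\cB(i,R_n)$ has at least $R_n$ vertices other than $i$. Their labels are exchangeable, so the chance that none is a landmark is at most $(1-m_n/n)^{R_n}$. Thus $m_n^*=\lceil n/\sqrt{R_n}\rceil$ is adequate.

If $k\ge k_d$ and $f$ is continuous almost everywhere, use the ball from Proposition~\ref{prop:macro}(ii) instead. It misses $m$ landmarks with probability at most $(1-c/2)^m$ for large $n$. So \eqref{eq:hit} holds for every $m_n\to\infty$. For a fixed number $m$ of landmarks, it holds up to an error that vanishes as $m\to\infty$.

Now let $m_n$ be adequate, and define
\[
g_i^M=g_i\,\ind\{|C_i|>M\}+\bar g(X_i,\cdot,\cS_i)\,\ind\{|C_i|\le M\}.
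\]
The event $\{|C_i|>M\}$ is in $\cH$. On it, the conditional expectation $\widehat g_i$ approximates $g_i$ in mean square at least as well as $g(X_i,\widetilde Z_i,\cdot)$ does. Hence \eqref{eq:small} and \eqref{eq:adequate} give
\begin{equation}\label{eq:post}
\lim_{M\to\infty}\limsup_{n\to\infty}\E\|\widehat g_i-g_i^M\|_i^2=0.
\end{equation}
Note that $g_i^M$ does not depend on the number of landmarks.

\medskip\noindent{\bf Step III: variances.}
Keep $m_n$ adequate. Draw $(Z_1',\dots,Z_n')$ from the conditional law of $(Z_1,\dots,Z_n)$ given $\cH$, conditionally independently of the data. Put
\[
\rho_i=g_i-\widehat g_i,\qquad\rho_i'=g(X_i,Z_i',\cdot)-\widehat g_i.
\]
Let $I_k(g)$ be \eqref{eq:Ik} with $g$ in place of $\ell$ and $\E g^2$ in place of $I$. We show that for every $g\in L^2(\P_0)$, in $L^1$,
\begin{equation}\label{eq:gram}
\frac1n\sum_i\|\widehat g_i\|_i^2\to I_k(g),\qquad
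\frac1n\sum_i\langle g_i,\widehat g_i\rangle_i\to I_k(g),\qquad
\frac1n\sum_i\langle\rho_i,\rho_i'\rangle_i\to0.
\end{equation}
By the Cauchy--Schwarz and Jensen inequalities, all these quantities are continuous in $g\in L^2(\P_0)$, uniformly in $n$. So we may again take $g$ bounded and Lipschitz. The landmarks then contribute $o(1)$.

The variables $\|g_i^M\|_i^2$ and $\langle g_i,g_i^M\rangle_i$ are bounded functions of $W_i$ and of the rescaled graph within distance $M$ of $i$. By Lemma~\ref{lem:local}, applied conditionally on $W_i$ and $W_j$, their means converge and their covariances for distinct indices $i,j$ tend to zero. Both averages therefore converge in $L^2$ to
\[
\E\big[g^2\ind\{|\cC|>M\}+\bar g^2\ind\{|\cC|\le M\}\big],
\]
which tends to $I_k(g)$ as $M\to\infty$. With \eqref{eq:post}, this proves the first two limits.

For the third, exchangeability bounds the second moment by $C/n+|\E\{\langle\rho_n,\rho_n'\rangle_n\langle\rho_j,\rho_j'\rangle_j\}|$, where $j=m_n+1$. Conditioning on $\cH$, $Z_j$ and all the primed variables replaces $\rho_n$ by
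\[
\E(g_n\mid\cH_{n,m_n+1})-\E(g_n\mid\cH_{n,m_n}).
\]
Both $m_n$ and $m_n+1$ are adequate. By \eqref{eq:post}, this difference tends to zero in mean square. This proves \eqref{eq:gram}.

\medskip\noindent{\bf Step IV: the likelihood ratio.}
Take $g=\ell$, and put $U_n=n^{-1/2}\sum_i\rho_i(Y_i)$ and $U_n'=n^{-1/2}\sum_i\rho_i'(Y_i)$. Then $S_n=\widehat S_n+U_n$. Given all the $W_i$ and $Z_i'$, the vector $(\widehat S_n,U_n,U_n')$ is a sum of independent terms, which are centered because $\E(\ell\mid W)=0$. Lindeberg's condition holds in probability, since the squares of conditional expectations of a square integrable variable are uniformly integrable. By \eqref{eq:gram} and the law of large numbers for $\|\ell_i\|_i^2$,
\begin{equation}\label{eq:clt}
(\widehat S_n,U_n,U_n')\to N\big(0,\mathrm{diag}(I_k,\,I-I_k,\,I-I_k)\big)\quad\text{in distribution.}
\end{equation}
Let $\psi$ be bounded and continuous, and let $\bar\psi(s)=\E\psi(s+U)$ with $U\sim N(0,I-I_k)$. Given $\cO$, the variables $U_n$ and $U_n'$ are independent and identically distributed. So \eqref{eq:clt} yields
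\[
\E\big[\E\{\psi(S_n)\mid\cO\}-\bar\psi(\widehat S_n)\big]^2
=\E\big[\{\psi(\widehat S_n+U_n)-\bar\psi(\widehat S_n)\}\{\psi(\widehat S_n+U_n')-\bar\psi(\widehat S_n)\}\big]\to0.
\]
By quadratic mean differentiability, the likelihood ratio of the full data is $L_n=\exp\{tS_n-t^2I/2+o_{\P_0}(1)\}$ (van der Vaart, 1998, Theorem~7.2). By contiguity, $L_n$ is uniformly integrable and the singular part of the alternative has vanishing mass. The likelihood ratio on $\cO$ is therefore $\E(L_n\mid\cO)+o_{\P_0}(1)$. Take $\psi(s)=\min\{K,\exp(ts-t^2I/2)\}$ and let $K\to\infty$. Then $\bar\psi(s)$ increases to $\exp(ts-t^2I_k/2)$, locally uniformly in $s$. This proves \eqref{eq:LAN}.

If $I_k>0$, the same conditional central limit theorem shows that the CRT critical value for $\widehat S_n$ tends to $z_\alpha\sqrt{I_k}$ in probability. This holds under $\P_0$, and by contiguity under the alternative. By Le Cam's third lemma, $\widehat S_n\to N(tI_k,I_k)$ under the alternative. Together with the adequate sequences found in Step II, this proves (ii) and (iii).

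For (i), enlarge $m_n$ to $\max(m_n,m_n^*)$, which only enlarges the class of tests. Then \eqref{eq:env} follows from \eqref{eq:LAN} and the Neyman--Pearson lemma. \qed

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:geom}}

We repeatedly use the following fact.
\begin{equation}\label{eq:diam}
\text{The open ball having an edge as a diameter contains fewer than $k$ points.}
\end{equation}
Indeed, if $y$ is among the $k$ nearest neighbors of $x$, every point of that ball is closer to $x$ than $y$ is.

\subsubsection{Proof of Lemma~\ref{lem:local}}

On a set of probability $\delta$, an i.i.d.\ sample is within total variation distance $\delta$ of the Poisson process with the same mean measure. At a Lebesgue point, $f(w+n^{-1/d}\cdot)\to f(w)$ locally in $L^1$. Hence the two rescaled configurations, restricted to any bounded window, converge jointly in total variation to independent Poisson processes.

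Let $l\ge R$. By \eqref{eq:diam}, an edge longer than $l$ with an end in $B(0,R)$ forces a ball of diameter $l$ inside $B(0,2l)$ to hold fewer than $k$ points. This ball contains a cube of the grid of side $l/(3\sqrt d)$. The number of such cubes in $B(0,2l)$ does not depend on $l$, and each holds at least $k$ Poisson points with probability tending to one as $l\to\infty$. When they all do, the edges at points of $B(0,R)$ are determined by the configuration in $B(0,3l)$. Iterating finitely many times shows that, with probability arbitrarily close to one, each record is determined by a bounded window. \qed

\subsubsection{Proof of Theorem~\ref{thm:growth}}

{\bf Step I: reduction to bond percolation.}
Consider supercritical Bernoulli bond percolation on $\Z^d$, $d\ge2$, and let $D(v,y)$ be the length of a shortest open path. Antal and Pisztora (1996, Theorem~1.1) proved that, for some constant $\varrho$, the probability $\P(\varrho\|y\|<D(0,y)<\infty)$ decays exponentially in $\|y\|$. The infinite cluster is unique and has positive density. By the Borel--Cantelli lemma, almost surely each of its sites $v$ satisfies
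\begin{equation}\label{eq:AP}
\liminf_{j\to\infty}j^{-d}\,|\{y:D(v,y)\le j\}|>0.
\end{equation}

Given a finite set $\Lambda\subset\Z^d$, we shall couple each regular process with such a percolation and with a random set of \emph{sources} in $\Lambda$. Each site of $\Lambda$ will be a source with probability at least $1/2$, independently of the other sites and of the percolation. The coupling will have the following property.
\begin{quote}
$(*)$ For $j\ge1$, the sites within $D$-distance $j$ of a source in the infinite cluster correspond to distinct points of the process. Each of these points is within graph distance $Kj$ of a point in $B(0,L)$.
\end{quote}
Here $K$ and the percolation parameter depend only on $d$, and $L$ depends only on $d$ and $\Lambda$.

This implies full growth. Choose $\Lambda$ so large that, with probability at least $1-\epsilon/3$, some source is in the infinite cluster. By \eqref{eq:AP} there are $c$ and $j_0$ such that, with probability at least $1-\epsilon/3$, every site of $\Lambda$ in that cluster has at least $cj^d$ sites within distance $j$, for all $j\ge j_0$. With probability at least $1-\epsilon/3$, the number of points in $B(0,L)$ is below a constant. One of these points then has a graph ball of the required size.

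\medskip\noindent{\bf Step II: large $k$.}
Tile $\R^d$ by cubes of side $a$, indexed by $\Z^d$. Call a cube good if it is nonempty and the concentric ball of radius $3a\sqrt d$ holds at most $k$ points. Any two points in adjacent good cubes are joined by an edge. Call a bond good if both of its cubes are. The range of dependence of this field depends only on $d$. Its marginal probabilities are uniformly close to one if first $a$ and then $k$ are taken large. By Liggett et al.\ (1997), a finite-range field with marginals close enough to one dominates independent bond percolation with parameter $3/4$, which is supercritical. With all sites of $\Lambda$ as sources, $(*)$ holds with $K=1$. Hence $k_d<\infty$.

\medskip\noindent{\bf Step III: a steered branching process.}
From now on $k=2$ and $d$ is large. Rescale space so that the intensity lies in $[10/\omega_d,\,10.1/\omega_d]$. Consider the branching process in which the children of a particle at $x$ form an independent Poisson process with this intensity on $B(x,1)$.

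A \emph{link} from a particle $a$ consists of a child $b$ of $a$ and a child $c$ of $b$, such that $b$ has no other child within distance $\max(\|a-b\|,\|c-b\|)$. Use the coordinates $v_1=10\|a-b\|^d$ and $v_2=10\|c-b\|^d$. The mean measure of the displacements $c-a$ of links dominates $\mu$ times the law of a random vector $\xi$, where
\[
\mu=\int_0^{10}\!\!\int_0^{10}e^{-1.01\max(v_1,v_2)}\dd v_1\dd v_2>1.95,\qquad
\xi=(v_1/10)^{1/d}\sigma_1+(v_2/10)^{1/d}\sigma_2.
\]
Here $(v_1,v_2)$ has density proportional to the integrand, and $\sigma_1,\sigma_2$ are independent uniform unit vectors.

A \emph{move} consists of two successive links. For independent copies $\xi,\xi'$ and a unit vector $e$, the law of $\sqrt d\,e^\top(\xi+\xi')$ tends to $N(0,4)$, which gives mass more than $0.3$ to $[1,\infty)$. Since $1.95^2\cdot0.3>1.1$, the following holds for large $d$. From any position, the number of moves that advance by at least $d^{-1/2}$ in any prescribed direction has mean at least $1.1$. Its variance is bounded by an absolute constant, since it is at most the size of the fourth generation.

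Identify $\Z^d$ with the lattice $100\sqrt d\,\Z^d$. A \emph{trial} along a bond starts with $d^2$ particles within $17\sqrt d$ of its first end and lasts $200d$ rounds. A guide point starts at that end. In each round, every particle is replaced by the endpoints of its moves that advance by at least $d^{-1/2}$ toward the guide. If this gives more than $d^4$ particles, only $d^4$ are retained. The guide then advances by $1/(2\sqrt d)$ along the bond, so that it finishes at the second end.

The particles stay within $17\sqrt d$ of the guide. Indeed, a move has length at most $4$, so there is nothing to check at distance $\varrho<16\sqrt d$. At distance $\varrho\ge16\sqrt d$, the squared distance after the move is at most
\[
\varrho^2-2\varrho/\sqrt d+16\le\{\varrho-1/(2\sqrt d)\}^2,
\]
which compensates for the motion of the guide. The whole trial thus takes place in the \emph{tube} of radius $18\sqrt d$ around the bond. Tubes of bonds without a common end are at least $64\sqrt d$ apart.

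By Chebyshev's inequality, $N$ particles produce fewer than $1.05N$ successors with probability at most $C/N$. Summing over the rounds, a trial ends with $d^4$ particles except with probability $O(d^{-2})$. On average it generates $O(d^5)$ particles in all. A \emph{stage} consists of at most $2d$ trials from one site. It succeeds if each trial ends with $d^4$ particles and fewer than $d^7$ particles are generated in total. Its failure probability is $O(1/d)$.

\medskip\noindent{\bf Step IV: embedding in the Poisson process.}
We explore the process gradually and keep a list of \emph{marks}. The list contains the origin and every point found so far.

At each $v\in\Lambda$, choose $2d^4$ centers in $v+\{-2,2\}^d$ and mark them. Around each center, grow a ball until it meets a point or reaches radius one. With probability at least $0.9$, this finds a point at distance at least $1/2$ from the center. Call $v$ a source if $d^4$ such points are found, and call these its \emph{seeds}. The sites of $\Lambda$ are sources independently, each with probability at least $1/2$. The sources are declared occupied.

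Occupied sites are processed in first-in, first-out order. At an occupied site we run a stage, with one trial toward each unoccupied neighbor, started from disjoint groups of seeds. To find the children of $x$, we explore $B(x,1)$ outward from $x$. On the part that was explored before, we substitute an independent Poisson process. The children then have exactly the law of Step~III. An \emph{accident} is a child within distance $1/2$ of its parent, or within distance one of any other mark. The stage is abandoned, and fails, at the first accident or when $d^7$ children have been found. The previously explored region is covered by unit balls around marks other than $x$. So every substitute point is an accident, and all particles of a successful stage are points of the process.

\emph{Links are paths of the graph.} Consider a link $a,b,c$ in a successful stage. Since there was no accident, the only points of the process in $B(b,1)$ are $b$, its parent $a$, and its children. So $a$ and $c$ are the two nearest neighbors of $b$.

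\emph{Accidents are rare.} We maintain the invariant that, when a stage begins, its seeds are at distance at least $1/2$ from all other marks. Until the first accident, the same then holds for every particle whose children are sought. Two unit balls with centers at least $1/2$ apart intersect in volume at most $(15/16)^{d/2}\omega_d$. The marks within distance $2$ of the tubes at a site were created at sites within two lattice steps of it, so there are at most $d^{10}$ of them. The expected number of accidents among the children of one particle, including accidents between siblings, is therefore $O(d^{10}(15/16)^{d/2})$. At most $2d^7$ particles are examined in a stage. Hence, whatever the past, a stage fails with probability at most
\[
O(1/d)+O\big(d^{17}(15/16)^{d/2}\big)\le(1-1/d)^{2d}
\]
for large $d$, as the right side tends to $e^{-2}$.

\emph{The coupling.} By the last inequality and extra randomization, we can give the bonds tried in a stage states that are conditionally independent, open with probability $1/d$, and all closed if the stage fails. The far end of each open bond becomes occupied, and the final particles of that trial become its seeds. No trial is run toward an occupied site. So no marks appear near its seeds between the stage that created them and its own stage, which preserves the invariant. The same applies to the seeds of the sources. For the same reason each bond is tried at most once.

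Give independent states to the bonds that are never tried. The result is Bernoulli bond percolation with parameter $1/d$, independent of the sources. It is supercritical for large $d$, because the critical probability is asymptotic to $1/(2d)$ (Kesten, 1990). The exploration is a breadth-first search from the sources, and a trial joins each final particle to a starting particle by $800d$ edges. Hence $(*)$ holds with $K=800d$, and $k_d=2$. \qed

\subsubsection{Proof of Proposition~\ref{prop:macro}}

We first transfer full growth to a finite sample and rule out shortcuts along long edges.

\begin{lemma}\label{lem:transfer}
Let $k\ge k_d$ and $\epsilon>0$. There are $c,C,L,r_0$ with the following property. Suppose that $r\ge r_0$ is an integer with $r^d\le cn$, and that $0<f_0\le f\le1.01f_0$ on $B(w,3h)$, where $h=Cr(nf_0)^{-1/d}$. Consider a sample of size $n$, with or without $w$ added, and let $B_0=B(w,L(nf_0)^{-1/d})$. With probability at least $1-\epsilon$,
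\begin{enumerate}[label=(\alph*)]
\item some vertex $v$ in $B_0$ has $|\cB(v,r)|\ge cr^d$, and
\item for every vertex $v$ in $B_0$, the set $\cB(v,3r)$ lies in $B(w,h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the constants of Definition~\ref{def:growth} for $\epsilon/3$. Center at $w$ and rescale by $(nf_0)^{1/d}$. Once $C$ is chosen, decreasing $c$ makes the probability of $B(w,3h)$ at most $\epsilon/3$. Except with that probability, the sample can then be coupled to agree with a regular process on $B(0,3Cr)$.

Tile space by cubes of side $a$, and call a cube sparse if it holds fewer than $k$ points. Choose $a$ so that, for a regular process, each cube is sparse with probability at most $\delta=(4\cdot3^d)^{-2}$. By \eqref{eq:diam}, a cube that meets an edge at distance more than $a\sqrt d$ from both ends is sparse. So an edge meets at most $K=K(d)$ cubes that are not sparse.

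Suppose that a path of at most $3r$ edges goes from $B(0,L)$ out of $B(0,Cr)$. The cubes it meets before it exits contain a self-avoiding chain of $l=\lfloor(Cr-L)/(a\sqrt d)\rfloor$ touching cubes, the first of which meets $B(0,L)$. Choose $C$ so that $l\ge6Kr$. Then at least half of the chain is sparse. Under the regular process, such a chain exists with probability at most $C'(3^d)^l\,2^l\delta^{l/2}=C'2^{-l}$, which is at most $\epsilon/3$ if $r_0$ is large. The chain lies in the region where the two configurations agree. So, if there is no such chain, (b) holds for both of them. Edges between points of $B(0,Cr)$ are determined by the configuration in $B(0,3Cr)$. The graph balls in (a) therefore coincide, and (a) follows from full growth.
\end{proof}

For part (i), apply the lemma with $r=\max\{r_0,\lceil(N/c)^{1/d}\rceil\}$, where we take $r_0$ to be an integer. This is at most a constant times $N^{1/d}$. The vertex $v$ in (a) has $r_v\le r$. Either $A_v$ is a cell, or it meets a cell $A_{v'}$ with $r_{v'}\le r$. In both cases a cell is contained in $\cB(v,3r)$, and (b) applies.

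For part (ii), condition on $W_1=w$, a continuity point with $f(w)>0$. Apply the lemma to the other $n-1$ points with $w$ added, taking $f_0=f(w)/1.005$ and $r=\lfloor\gamma n^{1/d}\rfloor$. For small $\gamma>0$ its conditions hold and $h\le\eta$. Let $E_R$ be the event that every vertex in $B_0$ whose component has more than $R$ vertices is within graph distance $R$ of vertex $1$. In the Poisson limit the infinite component is unique, so on $\{|\cC|=\infty\}$ the event $E_R$ holds for all large $R$. By Lemma~\ref{lem:local}, $\liminf_n\P(E_R\mid W_1=w)\ge\theta_{d,k}-\epsilon$ for some fixed $R$.

If $E_R$, (a) and (b) all hold and $n$ is large, then $\cB(1,2r)$ contains $\cB(v,r)$ and lies in $B(w,\eta)$. It thus has at least $c\gamma^dn/2$ vertices. This has conditional probability at least $\theta_{d,k}-2\epsilon-o(1)$. Since $\epsilon$ is arbitrary, the claim holds conditionally on $W_1=w$. Fatou's lemma and monotone convergence in $c$ finish the proof. \qed

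\subsection{Proofs for Section~\ref{sec:par}}

We keep the notation of Section~\ref{sec:proof}, and use the following form of Le Cam's third lemma.

\begin{lemma}\label{lem:third}
Let $h_1,\dots,h_n$ be uniformly bounded functions of $y$ that depend on $W_1,\dots,W_n$, with $h_i$ centered under $\Q(\cdot\mid X_i)$. Put
\[
U_n=n^{-1/2}\sum_ih_i(Y_i),\qquad V_n=\frac1n\sum_i\|h_i\|_i^2,\qquad\Gamma_n=\frac1n\sum_i\langle h_i,\ell_i\rangle_i.
\]
Suppose that along a subsequence $(V_n,\Gamma_n)\to(V,\Gamma)$ in distribution under $\P_0$. Then along it, under the alternative, $(U_n,V_n,\Gamma_n)\to(t\Gamma+\sqrt V\,G,\,V,\,\Gamma)$, where $G$ is an independent standard normal variable.
\end{lemma}

\begin{proof}
By the conditional Lindeberg theorem, $(U_n,S_n,V_n,\Gamma_n)$ converges under $\P_0$. In the limit, given $(V,\Gamma)$, the pair $(U,S)$ is centered normal with variances $V$ and $I$ and covariance $\Gamma$. The limit under the alternative is obtained by tilting with $\exp(tS-t^2I/2)$ (van der Vaart, 1998, Theorem~6.6). This factor has conditional mean one given $(V,\Gamma)$, and it shifts $U$ by $t\Gamma$.
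\end{proof}

The sequence $(V_n,\Gamma_n)$ is tight, so every subsequence has a further subsequence to which the lemma applies.

\subsubsection{Proof of Theorem~\ref{thm:eff}}

The first assertion follows from Theorem~\ref{thm:main}. Now let $k\ge k_d$, so that $I_k>0$. The idea is to try all possible positions of finitely many landmarks. Fix $0<\eta<\min(I_k,1-\beta)$.

Take a bounded Lipschitz function $g$, integers $M$ and $m$, and a finite set $\mathcal Z\subset\R^q$. Let $\lambda(i)$ be as in Step~II of Section~\ref{sec:proof}, for the indices $1,\dots,m$. It depends only on the graph. For $\zeta\in\mathcal Z^m$, let $h_i^\zeta$ be the function
\[
g(X_i,\zeta_{\lambda(i)},\cdot)\,\ind\{|C_i|>M,\ \lambda(i)\text{ exists}\}+\bar g(X_i,\cdot,\cS_i)\,\ind\{|C_i|\le M\},
\]
centered under $\Q(\cdot\mid X_i)$. It is $\cH_{n,0}$-measurable. With $K=|\mathcal Z|^m$, reject if for some $\zeta$ the CRT based on $n^{-1/2}\sum_ih_i^\zeta(Y_i)$ rejects at level $\alpha/K$. This test is valid and graph-based.

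Let $\zeta^*_j$ be a point of $\mathcal Z$ nearest to $Z_j$, and compute $\widehat\ell_i$ with any adequate sequence. Choose, in this order, $g$ close to $\ell$ in $L^2(\P_0)$, $M$ large, $m$ large, and $\mathcal Z$ a fine net of a large ball. By \eqref{eq:post} and the version of \eqref{eq:hit} for fixed $m$, these choices make
\[
\limsup_{n\to\infty}\frac1n\sum_i\E_0\|h_i^{\zeta^*}-\widehat\ell_i\|_i^2
\]
as small as we wish. By \eqref{eq:gram}, we can thus arrange that the quantities $V_n$ and $\Gamma_n$ for $h_i=h_i^{\zeta^*}$ are both within $\eta$ of $I_k$, with probability at least $1-\eta$ for large $n$. None of these choices depends on $\alpha$ or $t$.

The summands are bounded, so the critical value for $\zeta^*$ is $z_{\alpha/K}\sqrt{V_n}+o(1)$. By Lemma~\ref{lem:third}, the lower limit of the power is at least
\[
(1-\eta)\,\Phi\Big(t\,\frac{I_k-\eta}{\sqrt{I_k+\eta}}-z_{\alpha/K}\Big).
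\]
Since $z_{\alpha/K}/z_\alpha\to1$ as $\alpha\to0$, we get $\liminf_{\alpha\to0}e_k(\alpha,\beta)\ge(I_k-\eta)^2/\{I(I_k+\eta)\}$. Let $\eta\to0$. \qed

\subsubsection{Proof of Theorem~\ref{thm:omni}}

When the $Y_i$ are redrawn, the $e_i$ are independent and centered. Their covariance matrices have trace at most one and operator norm at most $\varpi=\max_{i,l}\Q(B_l\mid X_i)$. So $T_{N,J}$ has mean zero and variance at most $2nN\varpi$. By Chebyshev's inequality, its level-$\alpha$ critical value is at most
\begin{equation}\label{eq:crit}
(2nN\varpi/\alpha)^{1/2}.
\end{equation}

Since $\ell\ne0$, there is a dyadic interval $B$ for which $\gamma(w)=\E_0(\ell\,\ind\{Y\in B\}\mid W=w)$ is not almost surely zero. Choose a continuity point $w$ of $f$ that is a Lebesgue point of $\gamma f$, with $f(w)>0$ and $\gamma(w)\ne0$. Fix $\epsilon>0$, and let $N=\lfloor n/J\rfloor$ with $J$ a large fixed power of two. By Proposition~\ref{prop:macro}(i), with probability at least $1-\epsilon$ some cell $A$ lies in $B(w,h)$, where $h=CJ^{-1/d}$ and $C$ does not depend on $J$. Take the first such cell, and take $A=\emptyset$ if there is none. If $A\neq\emptyset$, then
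\[
\Big|\frac1N\sum_{i\in A}\gamma(W_i)-\gamma(w)\Big|\le\frac1N\sum_{i:\,W_i\in B(w,h)}|\gamma(W_i)-\gamma(w)|.
\]
The right side converges in probability to $J\int_{B(w,h)}|\gamma-\gamma(w)|f$, which tends to zero as $J\to\infty$. Fix $J$ so that this limit is below $|\gamma(w)|/3$ and $B$ is a union of bins.

Apply Lemma~\ref{lem:third} with $h_i=\ind\{i\in A\}\{\ind_B-\Q(B\mid X_i)\}$. We have $V_n\le1$, and $|\Gamma_n|\ge|\gamma(w)|/(2J)$ with probability at least $1-\epsilon-o(1)$. Since $\|e_i\|^2\le2$,
\[
T_{N,J}\ge\Big\|\sum_{i\in A}e_i\Big\|^2-2n\ge n(U_n^2/J-2).
\]
By \eqref{eq:crit}, the test rejects once $|U_n|$ exceeds a constant that depends only on $J$ and $\alpha$. By the lemma, the lower limit of the probability of this event is at least $1-2\epsilon$ for large $t$. \qed

\subsection{Proof of Theorem~\ref{thm:holder}}

The condition on $s$ gives $N\to\infty$, and clearly $N/n\to0$. Fix $\delta>0$. The constants below may depend on $\delta,d,k,s$ and $L$, but not on $\Delta_0$, $n$ or the law. The separation gives $\|g\|_2\ge c\Delta_0J^{-s}$, where $\|\cdot\|_2$ is the norm of $L^2([0,1]^{d+1})$.

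Let $\Pi$ be the orthogonal projection of $L^2([0,1])$ onto the functions that are constant on each bin. Put $\mu_i=\E(e_i\mid W_i)$ and
\[
\Lambda=\sum_{\text{cells }A}\Big\|\sum_{i\in A}\mu_i\Big\|^2=\frac1J\sum_{\text{cells }A}\Big\|\Pi\sum_{i\in A}g(W_i,\cdot)\Big\|^2_{L^2},\qquad
\Lambda'=\sum_{i=1}^n\|\mu_i\|^2.
\]

\noindent{\bf Step I: the signal.}
By Proposition~\ref{prop:macro}(i) and the uniform continuity of $f$, there is a constant $C_1$ such that the following holds for $h=C_1/J$ and large $n$. If $B(w,3h)\subset[0,1]^d$, then a cell lies in $B(w,h)$ with probability at least $1-\delta$.

Let $\tau=K/J$, where $K\ge12C_1$ is a constant power of two. Divide $[0,1]^{d+1}$ into cubes of side $\tau$. On each of them replace $g$ by a Taylor polynomial, which gives a function $\tilde g$ with $|g-\tilde g|\le C\tau^s$. For each cube $R\subset[0,1]^d$ of this grid, let $a_R$ be the maximum of $\|\tilde g(w,\cdot)\|_{L^2}$ over the concentric cube of side $\tau/2$, attained at $w_R$. Then $B(w_R,3h)\subset R$.

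All norms on polynomials of a fixed degree are equivalent. Apply this in $w$ to the inner products of $\tilde g(w,\cdot)$ with unit vectors of $L^2$, and in $y$ on each interval of length $\tau$. This gives
\begin{gather*}
\sup_{w\in R}\|\tilde g(w,\cdot)\|_{L^2}\le Ca_R,\qquad
\sup_{w\in B(w_R,h)}\|\tilde g(w,\cdot)-\tilde g(w_R,\cdot)\|_{L^2}\le Ca_R/K,\\
\|\tilde g(w_R,\cdot)-\Pi\tilde g(w_R,\cdot)\|_{L^2}\le Ca_R/K,
\end{gather*}
with $C$ independent of $K$. Fix $K$ large. A cell lying in $B(w_R,h)$ then contributes at least $N^2b_R/J$ to $\Lambda$, where $b_R=(a_R/2-C\tau^s)_+^2$. For large $\Delta_0$,
\[
\tau^d\sum_Rb_R\ge c\|g\|_2^2-C\tau^{2s}\ge c\|g\|_2^2/2.
\]
By Markov's inequality, with probability at least $1-2\delta$ the cubes that have such a cell carry at least half of $\sum_Rb_R$. Since $N\tau^{-d}\ge cn$, on this event
\begin{equation}\label{eq:signal}
\Lambda\ge c\,nN\|g\|_2^2/J.
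\end{equation}
Also $\E\Lambda'\le Ln\|g\|_2^2/J$ and $N\to\infty$. So for large $n$, \eqref{eq:signal} and $\Lambda'\le\Lambda/2$ hold together with probability at least $1-3\delta$.

\medskip\noindent{\bf Step II: the noise.}
Condition on $W_1,\dots,W_n$ in this event. The mean of $T_{N,J}$ is at least $\Lambda-\Lambda'\ge\Lambda/2$. Each $e_i$ has a covariance matrix with trace at most one and operator norm at most $L/J$. Splitting $T_{N,J}$ into its linear and quadratic parts in the $e_i-\mu_i$ shows that its variance is at most
\[
(L/J)(8N\Lambda+8\Lambda'+2nN).
\]
By \eqref{eq:crit}, the critical value is at most $\{2LnN/(\alpha J)\}^{1/2}$. From \eqref{eq:signal},
\[
\frac{\Lambda^2}{nN/J}\ge c\,\Delta_0^4\,n^2J^{-(4s+d+1)}\ge c'\Delta_0^4,\qquad
\frac{\Lambda}{N/J}\ge c\,n\|g\|_2^2\to\infty.
\]
By Chebyshev's inequality, the conditional power is at least $1-\delta$ for large $\Delta_0$ and $n$. Take $\delta=(1-\beta)/4$. \qed

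\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.}, 30.
\item Alamgir, M. and von Luxburg, U. (2012). Shortest path distance in random $k$-nearest neighbor graphs. In \emph{Proc. ICML}. arXiv:1206.6381.
\item Antal, P. and Pisztora, A. (1996). On the chemical distance for supercritical Bernoulli percolation. \emph{Ann. Probab.}, 24.
\item Auddy, A., Deb, N., and Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. \emph{Bernoulli}, 30.
\item Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. \emph{Ann. Statist.}, 49.
\item Azadkia, M. and Dette, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.
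\item Balister, P. and Bollob\'as, B. (2013). Percolation in the $k$-nearest neighbor graph. In \emph{Recent Results in Designs and Graphs}, Quaderni di Matematica, 28.
\item Bhattacharya, B. B. (2019). A general asymptotic framework for distribution-free graph-based two-sample tests. \emph{J. R. Stat. Soc. Ser. B}, 81.
\item Bhattacharya, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. \emph{Ann. Statist.}, 48.
\item Cand\`es, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. Ser. B}, 80.
\item Cao, S. and Bickel, P. J. (2020). Correlations with tailored extremal properties. arXiv:2008.10177.
\item Chatterjee, S. (2021). A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.}, 116.
\item Deb, N., Ghosal, P., and Sen, B. (2020). Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.
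\item Gao, Mengxiao, Gan, K., and Ghosal, P. (2026). MixCIT: A kernel based local-polynomial debiased test for conditional independence on mixed-type data. arXiv:2607.12830.
\item Gao, Muhong, Han, F., and Li, Q. (2026). Limit theorems of Azadkia--Chatterjee's conditional graph correlation. arXiv:2606.15433.
\item Grimmett, G. R. and Marstrand, J. M. (1990). The supercritical phase of percolation is well behaved. \emph{Proc. Roy. Soc. London Ser. A}, 430.
\item H\"aggstr\"om, O. and Meester, R. (1996). Nearest neighbor and hard sphere models in continuum percolation. \emph{Random Structures Algorithms}, 9.
\item Hashimoto, T. B., Sun, Y., and Jaakkola, T. S. (2015). Metric recovery from directed unweighted graphs. In \emph{Proc. AISTATS}. arXiv:1411.5720.
\item Henze, N. (1988). A multivariate two-sample test based on the number of nearest neighbor type coincidences. \emph{Ann. Statist.}, 16.
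\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.}, 23.
\item Huang, Z., Deb, N., and Sen, B. (2022). Kernel partial correlation coefficient: a measure of conditional dependence. \emph{J. Mach. Learn. Res.}, 23.
\item Kanekar, R. R. (2025). Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.
\item Kesten, H. (1990). Asymptotics in high dimensions for percolation. In \emph{Disorder in Physical Systems}. Oxford University Press.
\item Liggett, T. M., Schonmann, R. H., and Stacey, A. M. (1997). Domination by product measures. \emph{Ann. Probab.}, 25.
\item Lin, Z. and Han, F. (2023). On boosting the power of Chatterjee's rank correlation. \emph{Biometrika}, 110.
\item Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19.
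\item Neykov, M., Balakrishnan, S., and Wasserman, L. (2021). Minimax optimal conditional independence testing. \emph{Ann. Statist.}, 49.
\item Penrose, M. D. (1996). Continuum percolation and Euclidean minimal spanning trees in high dimensions. \emph{Ann. Appl. Probab.}, 6.
\item Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. \emph{Ann. Appl. Probab.}, 13.
\item Schilling, M. F. (1986). Multivariate two-sample tests based on nearest neighbors. \emph{J. Amer. Statist. Assoc.}, 81.
\item Shi, H., Drton, M., and Han, F. (2022). On the power of Chatterjee's rank correlation. \emph{Biometrika}, 109.
\item Shi, H., Drton, M., and Han, F. (2024). On Azadkia--Chatterjee's conditional dependence coefficient. \emph{Bernoulli}, 30. arXiv:2108.06827.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}}

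\end{document}
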